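# Resilient Convex Combinations with Near-Optimal Weights in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent receives $d$ states in $\mathbb R^n$, at most $\kappa$ of them Byzantine, and must output a convex combination of the normal ones. We determine how evenly the weights of this combination can be spread, and at what computational cost. For $d>(n+1)\kappa$, the best worst-case bound on the largest weight is $1/(d-r)$ with $r=(n+1)\kappa$. Our main result is a deterministic algorithm that achieves $r=\lfloor(1+\varepsilon)(n+1)\kappa\rfloor$ for rational states whenever $d>r$. For every fixed $\varepsilon\in(0,1]$ it runs in polynomial time, with $n$ and $\kappa$ both part of the input. Achieving a prescribed $r\ge(1-\varepsilon)(n+1)\kappa$, on the inputs where that is possible, cannot be done in polynomial time unless P = NP. We then consider linearly regular constraints on networks with a common stationary distribution, a spectral gap and sufficiently large degrees. There, constrained consensus under attack converges at a rate that approaches the attack-free bound as the degrees grow, and it stays close to the attack-free trajectory.

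**Index Terms.** Byzantine resilience; constrained consensus; trimmed mean; computational complexity.

## I. Introduction

The averaging step of a consensus algorithm has two useful properties. It keeps each agent inside the convex hull of its neighbors, so that convex constraints satisfied by all of them are preserved. It also gives every neighbor a comparable weight, so that information spreads quickly. A single Byzantine neighbor destroys both properties. For scalar states the trimmed mean restores them at the cost of $2\kappa$ discarded values. This paper constructs a counterpart of the trimmed mean that can be computed in high dimension.

*Literature review:* Trimming rules for scalars are analyzed in [3], and the weights they leave on normal agents are studied in [4]. For vectors, a point in the convex hull of the unknown normal states, called a safe point, can be guaranteed when $d>(n+1)\kappa$ [5]. Iterative algorithms built on such points appear in [2], [6].

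The closest work is that of Wang, Mou and Sundaram [1]. They call a safe point a $(\gamma,\alpha)$-resilient convex combination if at least $\gamma$ normal neighbors receive weight at least $\alpha$, and they use it for constrained consensus. Their construction gives

$$\gamma=d-(n+1)\kappa,\qquad \alpha=\Big[(n+1)\Big(1+\tbinom{d-1}{n\kappa+1}\Big)\Big]^{-1}.\tag{1}$$

It enumerates $\binom{d-1}{n\kappa+1}$ subsets. For $d\ge 2n\kappa+3$, both its running time and $1/\alpha$ exceed $2^{n\kappa}$. They leave open how resilience trades off against computation.

The problem of finding *some* safe point has since advanced through work on centerpoints [7]–[9]. Depth $d/(2(n+1))$ is attainable in deterministic polynomial time [10], and exact Tverberg partitions can be found in expected polynomial time [11]. Depth, however, does not give even weights. If slightly more than half of a list of scalars equal 0 and the rest equal 1, the median gives weight zero to almost half of them, however small $\kappa$ is.

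In other directions, clipping rules give spectral convergence bounds without the convex hull guarantee [12]. Constrained problems have also been treated on complete graphs [13], and with entire constraint sets as messages [14].

*Statement of Contributions:* We require every weight to be at most $1/(d-r)$, and call $r$ the loss.

1. The optimal worst-case loss is $(n+1)\kappa$ (Theorem 1). It yields the same $\gamma$ as (1), with $\alpha\ge 1/d^2$.
2. For fixed $\varepsilon$ and rational states, the loss $r=\lfloor(1+\varepsilon)(n+1)\kappa\rfloor$ is attainable in deterministic polynomial time whenever $d>r$ (Theorem 2). This is the main result.
3. Unless P = NP, no polynomial-time algorithm finds a combination of prescribed loss $r\ge(1-\varepsilon)(n+1)\kappa$ whenever one exists (Theorem 3).
4. Under the mixing and regularity conditions of Assumption 1, one inequality on the degrees gives resilient constrained consensus. It comes with an explicit rate and a bound on how far the attackers can move the trajectory (Theorem 4).

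The degree of the polynomial in Theorem 2 grows as $\varepsilon$ decreases. We do not settle the complexity of the case $\varepsilon=0$.

Section II states the problem. Section III contains the algorithm and the two lower bounds. Sections IV and V treat constrained consensus, and the lemmas are proved in the Appendix.

*Notations:* We write $[d]=\{1,\dots,d\}$, $D=n+1$, $t^+=\max(t,0)$ and $t^-=(-t)^+$. Running times count bit operations, and $L$ is the binary length of the input.

## II. Problem Formulation

### A. Constrained Consensus Under Attack

We use the model of [1]. There are $m$ normal agents. Agent $i$ holds a closed convex set $\mathcal X_i\subseteq\mathbb R^n$ with Euclidean projection $\mathcal P_i$, and $\mathcal X=\bigcap_i\mathcal X_i$ is nonempty. Its normal neighbors at time $t$ form a set $\mathcal N_i(t)\ni i$. Without attackers, the agents would run the projected consensus iteration [15]

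$$x_i(t+1)=\mathcal P_i\Big(\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t)\Big).\tag{2}$$

Under attack, agent $i$ receives these states together with at most $\kappa$ arbitrary vectors, and does not know which are which. The extra vectors may differ between agents and between time steps.

### B. The Problem: Resilient Trimmed Means

Fix one agent and one time step. Let $x_1,\dots,x_d$ be the vectors it holds, including its own state.

**Definition 1.** Let $0\le r<d$ be an integer and put $\gamma=d-r$. A vector $v$ is an *$r$-trimmed mean* if, for every $B\subseteq[d]$ with $|B|\le\kappa$, there are weights satisfying

$$v=\sum_{j\notin B}w_jx_j,\qquad \sum_{j\notin B}w_j=1,\qquad 0\le w_j\le\frac1\gamma.\tag{3}$$

The weights may depend on $B$, but $v$ may not. For a single $B$, the vectors satisfying (3) form a zonoid trimmed region in the sense of [16].

In (3), the $k-1$ largest weights sum to at most $(k-1)/\gamma$. Hence, for every $1\le k\le\gamma$, an $r$-trimmed mean is a $(k,\alpha)$-resilient convex combination with

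$$\alpha=\frac{\gamma-k+1}{\gamma\,(d-k+1)}.\tag{4}$$

For $k=\gamma$ this equals $1/(\gamma(r+1))$. For $k\le(1-\varepsilon)\gamma$ it is at least $\varepsilon/d$.

The problem is to compute an $r$-trimmed mean with $r$ as small as possible.

## III. An Algorithm to Achieve Near-Optimal Weights

### A. The Best Possible Weights

**Theorem 1** *(Optimal loss)*. Let $d>D\kappa$.

**a.** Any $d$ states have a $D\kappa$-trimmed mean. For rational states, one can be computed in time $L^{O(\kappa+1)}$.

**b.** There are states and a Byzantine set for which every representation of a safe point by the normal states has at most $d-D\kappa$ nonzero weights. This remains true if the agent trusts its own state. In particular, no loss below $D\kappa$ can be guaranteed.

*Proof.* Part **a** follows the usual Helly argument for safe points [5]. Let $\gamma=d-D\kappa$, and let $Z_B$ be the polytope defined by (3). Any $D$ sets of size at most $\kappa$ leave at least $\gamma$ indices uncovered. The mean of $\gamma$ such states lies in all $D$ corresponding polytopes. By Helly's theorem, $\bigcap_BZ_B\neq\emptyset$. A point of this intersection solves one linear program, which has a weight vector for each $B$ of size $\kappa$.

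For **b**, let $e_1,\dots,e_n$ be the standard basis and $e_0=-\sum_{l\ge1}e_l$. Place $\kappa$ states at each of $e_0,\dots,e_n$. Place the others, including the agent's own, at the origin.

For each $l$, a safe point is a nonnegative combination of $e_0,\dots,e_n$ whose $l$th coefficient vanishes. Two coefficient vectors of the same point differ by a multiple of $(1,\dots,1)$, so only one of them has minimum zero. All coefficients therefore vanish, and the origin is the only safe point. If the states at $e_0$ are Byzantine, every representation of the origin gives weight zero to the $n\kappa$ states at $e_1,\dots,e_n$. ∎

**Remark 1.** A weight vector in (3) is a mixture of vectors that are uniform on $\gamma$ indices. Thus a $D\kappa$-trimmed mean is worst-case optimal for every symmetric convex function of the weights, such as the noise gain $\sum_jw_j^2$. □

### B. The Algorithm

The linear program of Theorem 1 ranges over all Byzantine sets. We will instead identify the harmful part of such a set in $O(1/\varepsilon)$ pieces, each taken from a list of polynomial length.

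For an affine function $h$ on $\mathbb R^n$, a set $U\subseteq[d]$ and an integer $g\ge0$, define

$$\phi_{U,g}(h)=\min_{B\subseteq U,\ |B|\le g}\ \sum_{j\in U\setminus B}h(x_j)^+ .$$

With $\gamma\ge1$ fixed, say that $h$ *rejects* $v$ at $(U,g)$ if $\gamma h(v)>\phi_{U,g}(h)$. Three facts will be used.

- **(F1)** If $U'\subseteq U$, then $\phi_{U',g}\le\phi_{U,g}$.
- **(F2)** If $h$ rejects a convex combination of points, it rejects one of those points.
- **(F3)** If no $h$ rejects $v$ at $([d],\kappa)$, then $v$ is a $(d-\gamma)$-trimmed mean.

The first two are immediate. For (F3), put $a_j=(1,x_j)$. The map $h\mapsto\sum_{j\notin B}h(x_j)^+$ is the support function of the zonotope $\sum_{j\notin B}[0,a_j]$. This zonotope therefore contains $\gamma(1,v)$, which is (3).

Given an integer $s\ge1$ and a rational $\delta\in(0,1)$, put

$$s'=\lfloor(1-\delta)s\rfloor,\qquad Q=\big\lceil(4\kappa/(\delta s))^2\big\rceil .$$

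**Lemma 1** *(A candidate and its list)*. Let $\kappa\ge1$, and let $T\subseteq[d]$ satisfy $|T|\ge\gamma+128Ds$. One can compute a point $p(T)$ in time $L^{O(1)}$, and a list $\mathcal L(T)$ of at most $(2d)^Q$ subsets of $T$ of size $s$ in time $L^{O(Q)}$, with the following property. If $T\subseteq U\subseteq[d]$, $g\le\kappa$, and $h$ rejects $p(T)$ at $(U,g)$, then $g>s$ and some $S\in\mathcal L(T)$ satisfies

$$\phi_{U\setminus S,\,g-s'}(h)\le\phi_{U,g}(h).\tag{5}$$

The set $S$ need not consist of Byzantine agents. Inequality (5) says that, as measured by $h$, deleting $S$ is as useful as identifying $s'$ of them.

**Lemma 2** *(Constructive Helly theorem)*. Let $\mathcal F$ be a nonempty finite set. Suppose an oracle assigns to each nonempty $\mathcal J\subseteq\mathcal F$ with $|\mathcal J|\le D$ a point $y(\mathcal J)\in\mathbb Q^n$, whose encoding length is at most a known bound $b$. Using time and oracle calls polynomial in $n$, $|\mathcal F|$ and $b$, one can find a point of encoding length $O(n^4b)$ that, for every $S\in\mathcal F$, is a convex combination of queried points $y(\mathcal J)$ with $S\in\mathcal J$.

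Each point computed below is a convex combination of candidates $p(T)$. By Carathéodory's theorem, at most $D$ of them suffice. We find such a family by linear programming and call its sets $T$ the *support* of the point.

A *Radon point* of $n+2$ points lies in the convex hulls of both parts of some partition of them, and is found by solving a linear system. Its use for suppressing isolated errors goes back to [7].

> **Algorithm 1:** $\mathrm{Mean}(U,g)$
>
> 1. Set $v_1=p(U)$, with support $\{U\}$, and set $\mathcal F=\mathcal L(U)$.
> 2. If $g\le s$ or $\mathcal F=\emptyset$, return $v_1$ and its support.
> 3. For $l=2,\dots,n+2$:
>    - Obtain $v_l$ from Lemma 2, applied to $\mathcal F$ with the oracle $y(\mathcal J)=\mathrm{Mean}\big(U\setminus\bigcup_{S\in\mathcal J}S,\ g-s'\big)$.
>    - For each $T$ in the support of $v_l$, add the members of $\mathcal L(T)$ to $\mathcal F$.
> 4. Return a Radon point of $v_1,\dots,v_{n+2}$ and its support.

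**Theorem 2** *(Near-optimal weights in polynomial time)*. Fix a rational $\varepsilon\in(0,1]$. Given $\kappa$ and $x_1,\dots,x_d\in\mathbb Q^n$ with

$$d>r:=\lfloor(1+\varepsilon)(n+1)\kappa\rfloor,$$

an $r$-trimmed mean can be computed deterministically in time $L^{O(\varepsilon^{-5})}$.

The output satisfies (3) exactly, and the states need not be in general position.

**Remark 2.** A constant-factor version needs neither lists nor recursion. Take $s=\kappa$ in Lemma 1. The conclusion $g>s$ is then impossible. So for $d>128D\kappa$, the point $p([d])$ is a $128D\kappa$-trimmed mean, and it is computed in time $L^{O(1)}$. □

### C. Proof of Theorem 2

*Parameters.* Put $\gamma=d-r$, $s=\lfloor\varepsilon\kappa/256\rfloor$ and $\delta=\varepsilon/8$.

If $s<8/\varepsilon$, then $\kappa=O(\varepsilon^{-2})$ and Theorem 1a suffices, because a $D\kappa$-trimmed mean is also $r$-trimmed. Otherwise $s'\ge(1-\delta)s-1\ge(1-\varepsilon/4)s$, so

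$$128Ds+Ds\lfloor\kappa/s'\rfloor\le\frac\varepsilon2D\kappa+\Big(1+\frac\varepsilon2\Big)D\kappa .$$

The left side is an integer, so it is at most $r$. The call $\mathrm{Mean}([d],\kappa)$ therefore satisfies

$$0\le g\le\kappa,\qquad |U|\ge\gamma+128Ds+Ds\lfloor g/s'\rfloor.\tag{6}$$

A recursive call occurs only when $g>s$. It removes at most $Ds$ indices and lowers $g$ by $s'$. Hence (6) holds in every call, and Lemma 1 always applies. Every set in the support of the output of $\mathrm{Mean}(U,g)$ is a subset of $U$.

*Correctness.* We show by induction on $g$ that no $h$ rejects the output of $\mathrm{Mean}(U,g)$ at $(U,g)$. If the call returns in step 2, this follows from Lemma 1.

Otherwise, suppose $h$ rejects the Radon point. By (F2), it rejects a point in each part of the Radon partition. Call these points $v_l$ and $v_{l'}$, with $l<l'$.

By (F2) again, $h$ rejects $p(T)$ for some $T$ in the support of $v_l$. Lemma 1 gives a set $S\in\mathcal L(T)$ satisfying (5). This set belongs to $\mathcal F$ when $v_{l'}$ is computed.

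By Lemma 2, $v_{l'}$ is a convex combination of points $y=\mathrm{Mean}(U',g-s')$ with $U'\subseteq U\setminus S$. For each of them, the induction hypothesis, (F1) and (5) give

$$\gamma h(y)\le\phi_{U',g-s'}(h)\le\phi_{U\setminus S,g-s'}(h)\le\phi_{U,g}(h).$$

So $h$ does not reject $v_{l'}$, a contradiction. By (F3), $\mathrm{Mean}([d],\kappa)$ is an $r$-trimmed mean.

*Running time.* Since $\kappa/s=O(1/\varepsilon)$, the recursion has depth $O(1/\varepsilon)$, and $Q=O(\varepsilon^{-4})$. Candidates have encoding length $L^{O(1)}$. Lemma 2 and the Radon step each multiply lengths by a polynomial in $n$, so all outputs have length $L^{O(1/\varepsilon)}$.

Each call has $|\mathcal F|\le(n+2)D(2d)^Q$. It therefore makes $L^{O(\varepsilon^{-4})}$ recursive calls and performs $L^{O(\varepsilon^{-4})}$ other operations. The total is $L^{O(\varepsilon^{-5})}$. ∎

### D. Computational Complexity Below the Threshold

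Theorem 1b concerns the worst input. Many inputs admit a smaller loss, and one might hope to attain it on those inputs. This is intractable in general, even when there are so many neighbors that safe points are easy to find.

**Theorem 3** *(Hardness)*. Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$. Consider inputs $(x_1,\dots,x_d,\kappa,r)$ with

$$d\ge C(n+1)\kappa,\qquad (1-\varepsilon)(n+1)\kappa\le r<d .$$

If a deterministic polynomial-time algorithm returns an $r$-trimmed mean on every such input that has one, then P = NP.

*Proof.* It is NP-complete to decide whether deleting at most $k$ arcs makes a loopless digraph acyclic [17]. Take two instances $(G_0,k_0)$ and $(G_1,k_1)$ on disjoint vertex sets, with each $k_b$ at most the number of arcs of $G_b$.

Let $\kappa$ be one more than the total number of arcs, and add $\kappa-k_b$ disjoint directed 2-cycles to $G_b$. Both instances now have budget $\kappa$ and unchanged answers. All in-degrees and out-degrees are at most $\kappa$.

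Use coordinate vectors $e$, $e'$, one vector $e_u$ for each vertex $u$, and $f_1,\dots,f_P$. The states are:

- $e+be'+e_u-e_{u'}$ for each arc $(u,u')$ of $G_b$, where $b\in\{0,1\}$;
- $\kappa$ copies of each $f_l$;
- $K=C(n+1)\kappa$ copies of the origin.

Choose $P$, linear in the number of vertices, so that $P\ge(1-\varepsilon)(n+1)$. Put $\gamma=K-\kappa+1$. Then $r=d-\gamma\ge P\kappa$, so the input is of the required kind.

Suppose $G_b$ is a no-instance. After any $\kappa$ deletions, a directed cycle of $G_b$ and $\gamma-1$ copies of the origin remain. Give each of these copies weight $1/\gamma$, and spread weight $1/\gamma$ evenly over the cycle. This shows that $(e+be')/\gamma$ is an $r$-trimmed mean.

Now let $v$ be any $r$-trimmed mean. Each coordinate other than $e$ and $e'$ is positive at no more than $\kappa$ states and negative at no more than $\kappa$ states. It must therefore vanish at $v$, so $v=\lambda e+\lambda'e'$. In every representation of $v$, the states $f_l$ have weight zero, and the arc weights form a circulation of total weight $\lambda$. Deleting $\kappa$ copies of the origin shows that $\lambda\ge1/\gamma$.

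If $G_b$ is a yes-instance, delete a feedback arc set of $G_b$ of size at most $\kappa$. The circulation then vanishes on $G_b$, so $\lambda'/\lambda=1-b$.

Consequently, when exactly one instance is a yes-instance, a trimmed mean exists and identifies that instance. Run the assumed algorithm up to its time bound, and select arbitrarily if its output identifies neither instance. This procedure selects a yes-instance whenever there is one.

Such a selector implies P = NP, by Selman's argument [18]. Given a Boolean formula, reduce its two restrictions on the first variable to feedback arc set, and keep the selected one. Repeat for each variable. If the formula is satisfiable, the final assignment satisfies it. ∎

## IV. Resilient Constrained Consensus

Fix an integer $r\ge D\kappa$. Each normal agent now runs

$$x_i(t+1)=\mathcal P_i(v_i(t)),\qquad x_i(0)\in\mathcal X_i,\tag{7}$$

where $v_i(t)$ is any $r$-trimmed mean of the vectors it receives. Let $W(t)$ be the stochastic matrix of the attack-free iteration (2), and let $\Delta=\min_{i,t}|\mathcal N_i(t)|$.

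For a positive probability vector $\pi$, write $\|x\|_\pi^2=\sum_i\pi_i\|x_i\|^2$. A single vector is identified with the configuration in which every agent holds it.

**Assumption 1.** There are a positive probability vector $\pi$ and constants $\sigma\in[0,1)$ and $\mu\ge0$ such that the following hold.

**a.** *[Mixing]* For all $t$, $\pi^\top W(t)=\pi^\top$, and $\|W(t)y\|_\pi\le\sigma\|y\|_\pi$ whenever $\sum_i\pi_iy_i=0$.

**b.** *[Linear regularity]* There is a closed ball $\mathcal D$, centered in $\mathcal X$ and containing the initial states, such that

$$\operatorname{dist}(y,\mathcal X)^2\le\mu\sum_i\pi_i\operatorname{dist}(y,\mathcal X_i)^2\qquad\text{for all }y\in\mathcal D .$$

Neither condition refers to the attackers. Part **a** holds for every fixed strongly connected network. It also holds, with uniform $\pi$, for time-varying regular graphs with a uniform spectral gap. Part **b** holds for polyhedral constraints, and whenever $\mathcal X$ has nonempty interior [19].

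Define

$$\theta=\frac{1-\sigma^2}{1+\mu},\qquad\rho_0=\sqrt{1-\theta},\qquad V(t)=\min_{z\in\mathcal X}\|x(t)-z\|_\pi .$$

The case $\kappa=r=0$ of the next theorem says that (2) contracts $V$ by the factor $\rho_0$.

**Theorem 4** *(Rate and displacement under attack)*. Suppose Assumption 1 holds and

$$2r<(1-\rho_0)\Delta.\tag{8}$$

Put $\eta=r/(\Delta-r)$ and $\rho=\rho_0+\sqrt{\eta\theta}$. Then $\rho<1$, and the following hold under every attack.

**a.** For each $z\in\mathcal X$, the quantity $\max_i\|x_i(t)-z\|$ is nonincreasing. Once all normal states lie in $\mathcal X$, they remain there.

**b.** $V(t)\le\rho^tV(0)$, and the states converge to a common point $x^*\in\mathcal X$, with

$$\|x(t)-x^*\|_\pi\le\Big(1+\frac{1-\rho_0}{1-\rho}\Big)\rho^tV(0).$$

**c.** If $x^0(t)$ is the trajectory of (2) from the same initial states, then

$$\sup_t\|x(t)-x^0(t)\|_\pi\le\frac{\rho-\rho_0}{1-\rho}\,V(0).$$

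*Proof.* Condition (8) is equivalent to $\eta<(1-\rho_0)/(1+\rho_0)$, which is equivalent to $\rho<1$.

Part **a** holds because $v_i(t)$ is a convex combination of normal states, and $\mathcal P_i$ is nonexpansive and fixes $\mathcal X$. In particular, all states stay in $\mathcal D$.

For the rest, we compare the aggregation error with the local variance, as is done for clipping rules in [12]. Fix $t$ and omit it from the notation. Define $E\ge0$ by

$$E^2=\sum_i\pi_i\sum_jW_{ij}\|x_j-(Wx)_i\|^2 .$$

By stationarity of $\pi$, every $z\in\mathbb R^n$ satisfies

$$E^2=\|x-z\|_\pi^2-\|Wx-z\|_\pi^2.\tag{9}$$

Let $\bar x=\sum_i\pi_ix_i$. Since $x_i\in\mathcal X_i$, Assumption 1b gives

$$V^2=\|x-\bar x\|_\pi^2+\operatorname{dist}(\bar x,\mathcal X)^2\le(1+\mu)\|x-\bar x\|_\pi^2 .$$

Taking $z=\bar x$ in (9) and using Assumption 1a gives $E\ge\sqrt\theta\,V$. Taking the minimizer that defines $V$ gives $E\le V$.

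Let $m_i=|\mathcal N_i|$. By (3), $v_i=\sum_{j\in\mathcal N_i}w_{ij}x_j$ with $w_{ij}\le1/(m_i-r)$. Hence

$$\sum_{j\in\mathcal N_i}\frac{(w_{ij}-W_{ij})^2}{W_{ij}}=m_i\sum_jw_{ij}^2-1\le\frac r{m_i-r}\le\eta .$$

Also $v_i-(Wx)_i=\sum_j(w_{ij}-W_{ij})(x_j-(Wx)_i)$. The Cauchy–Schwarz inequality yields

$$\|v-Wx\|_\pi\le\sqrt\eta\,E.\tag{10}$$

By (9), (10) and nonexpansiveness of the projections, $V(t+1)\le\sqrt{V^2-E^2}+\sqrt\eta\,E$. The function $(1-\sqrt{1-\xi^2})/\xi$ increases on $(0,1]$. Evaluating it at $\xi=E/V\ge\sqrt\theta$ gives

$$V(t)-V(t+1)\ge\Big(\frac{1-\rho_0}{\sqrt\theta}-\sqrt\eta\Big)E(t)=\frac{1-\rho}{\sqrt\theta}\,E(t).\tag{11}$$

This also holds when $V(t)=0$. It follows that $V(t+1)\le\rho V(t)$. Summing (11) gives

$$\sum_{k\ge t}\sqrt\eta\,E(k)\le\frac{\rho-\rho_0}{1-\rho}\,V(t).\tag{12}$$

Each step of (2) is nonexpansive in $\|\cdot\|_\pi$, and (10) bounds the amount by which a step of (7) differs from it. Thus (12) proves **c**.

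Finally, let $z(t)$ attain $V(t)$. It is a fixed point of (2), so the same comparison gives

$$\|x(k)-z(t)\|_\pi\le\frac{1-\rho_0}{1-\rho}\,V(t)\qquad\text{for all }k\ge t .$$

The trajectory is therefore Cauchy. Since $V(t)\to0$, its limit is a common point of $\mathcal X$. The bound in **b** follows from the triangle inequality. ∎

**Remark 3.** Theorem 2 takes rational inputs. If the received states are rounded with error at most $\zeta$, the output is within $\zeta$ of a combination (3) of the unrounded normal states. The proof then gives $V(t+1)\le\rho V(t)+\zeta$ as long as the states remain in $\mathcal D$. □

## V. An Example

Suppose $\mathcal X$ is the intersection of closed convex sets $\mathcal C_1,\dots,\mathcal C_K$, none of which can be omitted. Suppose also that $\operatorname{dist}(y,\mathcal X)\le c\max_k\operatorname{dist}(y,\mathcal C_k)$ on $\mathcal D$. Assign each $\mathcal C_k$ to a fraction $p$ of the agents, and let $\mathcal X_i$ be the intersection of the sets assigned to agent $i$.

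On regular graphs, Assumption 1b holds with $\mu=c^2/p$. Since $1-\rho_0\ge\theta/2$, condition (8) follows from

$$\Delta>\frac{4r\,(1+c^2/p)}{1-\sigma^2}.$$

On expanders, therefore, neither the required degree nor the rate depends on $m$. For the same constraints, the design in [1, Corollary 1] uses a complete subgraph on more than $(1-p)m$ agents.

## VI. Conclusion

A convex combination of normal states can be guaranteed to have weights as even as those of an average that omits $(n+1)\kappa$ inputs, and no better. For rational states, any fixed factor above this loss is attainable in deterministic polynomial time. Attaining a fixed factor below it, on the inputs that allow this, is impossible in polynomial time unless P = NP. Under Assumption 1 and condition (8), even weights make the attack a controlled perturbation of ordinary constrained consensus.

The exponent in Theorem 2 is too large for practical use. It remains open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the exact loss $(n+1)\kappa$ is attainable in polynomial time.

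## Appendix

### A. A Reweighting Lemma

The following lemma combines a rescaling in the spirit of [20], [21] with a determinant argument of the kind used for enclosing ellipsoids [22]. Related rescalings are applied to depth in [8], [10]. Here we also need the total weight removed to be bounded independently of $|T|$.

**Lemma 3.** Let $1/\tau$ be a positive integer and let $|T|>2D/\tau$. In polynomial time one can compute a nonempty set $A\subseteq T$, and rationals $\omega_j\in(0,1]$ and $u_j\in(0,8]$ for $j\in A$, with the following properties. Express the vectors $b_j=\omega_ja_j$ in a basis of their span, and put $M=\sum_{j\in A}u_jb_jb_j^\top$. Then

$$b_j^\top M^{-1}b_j\le\tau\quad(j\in A),\qquad \sum_{j\in A}\omega_j\Big(1-\frac{u_j}{16}\Big)\ge|T|-\frac{4D}\tau .$$

*Proof.* **Step 1: choosing $A$.** Put $k=2/\tau$, and apply the matroid union algorithm [23, Ch. 42] to the vectors $a_j$, $j\in T$. In polynomial time it returns disjoint independent sets $I_1,\dots,I_k$ and an optimality certificate $A\subseteq T$. The certificate satisfies $T\setminus A\subseteq\bigcup_lI_l$, and each $I_l\cap A$ spans $A$. Hence $|T\setminus A|\le2D/\tau$, and $A$ is nonempty.

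Work from now on in the span of $A$, whose dimension is $\nu\le D$. For positive weights $\beta_j$, write

$$M=\sum_{j\in A}\beta_ja_ja_j^\top,\qquad q_j=a_j^\top M^{-1}a_j .$$

Then $\sum_j\beta_jq_j=\nu$.

**Step 2: decreasing weights.** Start with all $\beta_j=1$. While some $\beta_jq_j>\tau$, halve that $\beta_j$. Each halving multiplies $\det M$ by $1-\beta_jq_j/2\le e^{-\tau/2}$.

After $N$ halvings, one of the $k$ disjoint bases has received at most $N/k$ of them. So $\det M$ is at least $2^{-N\tau/2}$ times the smallest squared determinant of these bases. Since $\ln2<1$, comparing the two bounds shows that $N$ is polynomial in $L$.

Rescale all weights by a common power of two so that $\sum_j\beta_j\le1$. This preserves $\beta_jq_j\le\tau$.

**Step 3: increasing weights.** Choose the least integer $P\ge0$ such that all $q_j\le2^{P+1}\tau$. For $\lambda=2^P\tau,\dots,2\tau,\tau$, run the following phase: while some $j$ has $q_j>\lambda$ and $\beta_jq_j<\tau$, double $\beta_j$.

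No $q_j$ ever increases, so $\beta_jq_j\le2\tau$ throughout. A weight doubled in phase $\lambda$ is at most $2\tau/\lambda\le2$ afterwards. The number of doublings is therefore polynomial.

We claim that phase $\lambda$ adds total weight at most $5D/\lambda$. At its start, every index with $q_j>2\lambda$ has $\beta_jq_j\ge\tau$. There are at most $D/\tau$ such indices, and together they gain at most $2D/\lambda$.

Let $\Sigma$ be the weight gained by the other indices. Let $M_0$ be the matrix at the start of the phase, and let $M'$ be $M_0$ plus the increments of these other indices only. At all times $M'\preceq M$. An increment $\iota$ satisfies $\lambda\iota\le1$, and it multiplies $\det M'$ by at least $1+\lambda\iota\ge2^{\lambda\iota}$.

At the end of the phase, $\operatorname{tr}(M_0^{-1}M')\le\nu+2\lambda\Sigma$. The arithmetic–geometric mean inequality gives

$$2^{\lambda\Sigma/\nu}\le1+2\lambda\Sigma/\nu .$$

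Hence $\lambda\Sigma/\nu<3$, which proves the claim. Summing over the phases gives $\sum_j\beta_j\le11D/\tau$.

**Step 4: the output.** Let $\omega_j$ be the largest of $1,\frac12,\frac14,\dots$ with $\omega_j^2q_j\le\tau$, and put $u_j=\beta_j/\omega_j^2$. This gives the same matrix $M$ and the first inequality of the lemma.

If $\omega_j=1$, then $u_j=\beta_j\le2$. If $\omega_j<1$, then $\omega_j^2q_j>\tau/4$, so $u_j\le8$. In the latter case $q_j>\tau$, and hence $\beta_jq_j\ge\tau$, so there are at most $D/\tau$ such indices. The sum in the lemma therefore falls short of $|T|$ by at most $(2+1+11/16)D/\tau$. ∎

### B. Proof of Lemma 1

*Construction.* Apply Lemma 3 with $\tau=1/(32s)$, and put

$$z_j=\omega_j(1-u_j/16),\qquad p(T)=\frac{\sum_{j\in A}z_jx_j}{\sum_{j\in A}z_j}.$$

Then $\sum_jz_j\ge\gamma$. Use the inner product $\langle b,b'\rangle=b^\top M^{-1}b'$, in which every $b_j$ has norm at most $\sqrt\tau$.

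For each average $\tilde\xi$ of $Q$ vectors from $\{\pm b_j\}$, with repetitions allowed, compute

$$\tilde y_l=\langle\tilde\xi,b_l\rangle,\qquad H=\{l\in A:\tilde y_l\ge1/(64\kappa)\}.$$

If $|H|\ge s$, add to $\mathcal L(T)$ the set of $s$ indices in $H$ with the largest values of $\tilde y_l/\omega_l$, breaking ties by index.

*A rejection forces large entries in $B$.* Suppose $h$ rejects $p(T)$ at $(U,g)$, and let $B$ attain $\phi_{U,g}(h)$. Write $t_j=h(x_j)$, and $y_j=\omega_jt_j$ for $j\in A$. Since $h(p(T))>0$,

$$\sum_{j\in A}\Big(1-\frac{u_j}{16}\Big)y_j\ \ge\ \gamma h(p(T))\ >\ \sum_{j\in A\setminus B}y_j^+ .$$

Rearranging and using $u_j\le8$ gives

$$\sum_{j\in A\cap B}y_j^+>\sum_{j\in A}\Big[\frac{u_j}{16}\,y_j^++\Big(1-\frac{u_j}{16}\Big)y_j^-\Big]\ge\frac1{16}\sum_{j\in A}u_j|y_j| .\tag{13}$$

In particular $y\ne0$. The statement to be proved is invariant under positive scaling of $h$, so we may assume $\sum_ju_j|y_j|=1$.

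The vector $\xi=\sum_ju_jy_jb_j$ is then a convex combination of the vectors $\pm b_j$. Because $y_j$ is a fixed linear function of $b_j$, the definition of $M$ gives $\langle\xi,b_l\rangle=y_l$. Hence $|y_l|\le\tau$.

Terms of size at most $1/(32\kappa)$ contribute at most $1/32$ to the left side of (13). So more than $1/(32\tau)=s$ indices $l\in A\cap B$ have $y_l>1/(32\kappa)$. This proves $g>s$.

*Choosing a list member.* We use Maurey's sampling argument [24]. Draw $Q$ independent vectors from the convex combination that defines $\xi$. Their average has expected squared distance at most $\tau/Q$ from $\xi$. Some enumerated $\tilde\xi$ therefore satisfies

$$|\tilde y_l-y_l|\le\frac{\tau}{\sqrt Q}\le\frac{\delta}{128\kappa}\qquad(l\in A).$$

For this $\tilde\xi$ we have $|B\cap H|\ge s$, and $|\tilde y_l-y_l|\le\delta\tilde y_l/2$ for $l\in H$. Let $S$ be the corresponding member of the list. The values $t_l$ are positive on $H$, and

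$$t_j\ge\frac{1-\delta/2}{1+\delta/2}\,t_l\ge(1-\delta)t_l\qquad(j\in S,\ l\in H\setminus S).\tag{14}$$

*The exchange.* Let $k=|S\setminus B|$. The set $(B\cap H)\setminus S$ has at least $k$ elements. Choose a subset $R$ of it with $|R|=\lfloor(1-\delta)k\rfloor$. By (14),

$$\sum_{l\in R}t_l\le\sum_{j\in S\setminus B}t_j .$$

Put $B'=B\setminus(S\cup R)$. Then $|B'|=|B|-\lfloor s-\delta k\rfloor\le g-s'$, and

$$\sum_{j\in(U\setminus S)\setminus B'}t_j^+=\phi_{U,g}(h)-\sum_{j\in S\setminus B}t_j+\sum_{l\in R}t_l\le\phi_{U,g}(h).$$

This proves (5). ∎

### C. Proof of Lemma 2

We run the ellipsoid method on an infeasible dual system, a device also used in [25]. The unknowns are affine functions $h_S$, $S\in\mathcal F$, subject to

$$\sum_{S\in\mathcal F}h_S\equiv1,\qquad h_S(y(\mathcal J))\le0\quad\text{whenever }S\in\mathcal J .\tag{15}$$

A violated constraint can always be found with one oracle call. If the identity fails, return one of its violated equations. Otherwise apply the conic Carathéodory theorem in the $D$-dimensional space of affine functions. It gives, by linear programming, a representation $1\equiv\sum_{S\in\mathcal J}c_Sh_S$ with $c_S\ge0$ and $|\mathcal J|\le D$. Evaluating at $y(\mathcal J)$ shows that $h_S(y(\mathcal J))>0$ for some $S\in\mathcal J$.

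Emptiness of a rational polyhedron, given by a separation oracle and a bound on the encoding length of its constraints, is decidable in oracle-polynomial time [26, Thm. 6.4.1]. The method therefore declares (15) infeasible after polynomially many calls. It would run identically on the subsystem consisting of the identity and the returned inequalities, so that subsystem is also infeasible.

Let $Y_S$ be the set of points in the returned inequalities for $h_S$. By Farkas' lemma, infeasibility of the subsystem is equivalent to

$$\bigcap_{S\in\mathcal F}\operatorname{conv}Y_S\ne\emptyset .$$

Linear programming finds the lexicographically smallest point of this intersection, together with its convex representations. That point is a vertex. By [26, Lemma 6.2.4], each $\operatorname{conv}Y_S$ is described by inequalities of length $O(n^2b)$, and hence the vertex has length $O(n^4b)$. ∎
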